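\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cut}[1]{\left\lVert#1\right\rVert_{\square}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{The Price of a Continuous Encoder:\\ Tight Dimension Bounds for Universal Graph Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zilberg and Levie proved that PieClam is a universal graph autoencoder: a number of communities that depends only on $\epsilon$ suffices to approximate every weighted graph to error $\epsilon$. Their theorem does not restrict how the code depends on the graph. We show that it fails when this dependence is continuous, and we determine by how much. With a continuous encoder on weighted $N$-node graphs, PieClam needs at least $(1-\sqrt{8\epsilon})N-1$ inclusive communities, and as many exclusive ones, to reach log cut error $\epsilon$. We then allow any pairwise decoder on $[-1,1]^M$ that is $1$-Lipschitz in the maximum norm. For small $\epsilon$, and $N$ larger than a fixed power of $1/\epsilon$, the least dimension at which a continuous encoder reaches cut error $\epsilon$ on all weighted graphs is $M=\Theta(\sqrt N/\epsilon)$. A Lipschitz constant $L$ saves at most a factor $O(\log(2+L))$. The lower bound applies equivariant Morse theory to a free energy on distributions of codes. The matching construction uses a median decoder. We also prove a lower bound for encoders of simple graphs that are stable under single edge flips.
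\end{abstract}

\section{Introduction}

A graph autoencoder assigns a code to every node, and recovers the probability of each edge from the codes of its two endpoints. Zilberg and Levie \cite{ZL} call such a model \emph{universal} if the code dimension needed for error $\epsilon$ is independent of the graph and of its number of nodes $N$. They show that their models IeClam and PieClam, which decode with a Lorentz inner product, are universal with $O(\epsilon^{-2}\log^2(1/\epsilon))$ communities. A second version of their theorem guarantees valid probabilities, with exponentially more communities but still no dependence on $N$.

These theorems say that a good code exists for each graph. An autoencoder must also compute the code, and the usual encoders are continuous functions of the edge weights. One example is a message passing network with continuous layers. Another is a fixed number of projected gradient steps on a smooth loss, from a fixed initialization. We ask how much of universality such an encoder can deliver.

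Two disjoint cliques already show the difficulty. Two communities describe this graph, but the encoder has to decide which clique is the first community. By moving nodes across one at a time, we can exchange the cliques and return to the original graph. So this decision cannot be made continuously, and the encoder must keep several descriptions at once. The question is how many.

\paragraph{Our Contribution.}
All bounds below are for the worst case over graphs.
\begin{itemize}
\item \emph{The Lorentz decoder.} With $C\le N-2$ communities of each type, the best log cut error of a continuous encoder of weighted graphs is $\Theta(\theta^2\log(e/\theta))$, where $\theta=1-(C+1)/N$ (Theorem~\ref{thm:clam}). Up to a constant factor, nothing beats storing $C$ columns of the adjacency matrix.
\item \emph{All Lipschitz decoders.} Our main result is that a continuous encoder of weighted graphs, with any $L$-Lipschitz pairwise decoder on $[-1,1]^M$, needs
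\[M\log(2+L)=\Omega\big(\min\{\sqrt N/\epsilon,\ N\}\big)\]
to reach a small cut error $\epsilon$ (Theorem~\ref{thm:lower}). Conversely, $M=O(\sqrt N/\epsilon)$ is achievable with $L=1$ once $N$ exceeds a constant times $\epsilon^{-24}$ (Theorem~\ref{thm:upper}). Corollary~\ref{cor:log} gives matching bounds in log cut distance, for decoded probabilities at most $1-\epsilon/2$.
\item \emph{Simple graphs.} If one edge flip moves the codes by at most $\eta$ on average, then cut error $1/100$ on all simple graphs requires $M\log(2+L)=\Omega(\min\{N,1/(L\eta)\}^{1/2})$ (Theorem~\ref{thm:simple}).
\end{itemize}
We assume neither permutation equivariance, nor locality, nor efficient computation.

Topological obstructions to continuous encoding are classical \cite{DHM}, and square-root bounds for a single sign symmetry appear in topological combinatorics. Our main lower bound has to handle about $\epsilon^{-2}$ sign symmetries at once, and they do not act freely. Appendix~\ref{app:related} discusses related work and credits the ideas that we borrow.

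\section{Autoencoders With Continuous Encoders}

\subsection{Notations}

Let $\mathcal A_N$ be the set of symmetric matrices in $[0,1]^{N\times N}$, which we call weighted graphs. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Scalar functions act on matrices entrywise, and $\clip$ is the projection of $\R$ onto $[-1,1]$. Constants in $O(\cdot)$ are absolute.

For $N\times N$ matrices, put $\av{\mb X}=N^{-2}\sum_{n,m}x_{n,m}$ and $\av{\mb X,\mb Y}=N^{-2}\sum_{n,m}x_{n,m}y_{n,m}$. The \emph{cut norm} is
\[\cut{\mb X}=\frac1{N^2}\max_{\mathcal U,\mathcal V\subset[N]}\Big|\sum_{n\in\mathcal U}\sum_{m\in\mathcal V}x_{n,m}\Big|.\]
For $\mb u\in[-1,1]^N$ and vectors $\mb v_1,\dots,\mb v_N$ of any dimension,
\begin{equation}\label{eq:tests}
\big|\av{\mb X,\mb u\mb u^\top}\big|\le4\cut{\mb X},\qquad
\Big|\frac1{N^2}\sum_{n,m}x_{n,m}\mb v_n^\top\mb v_m\Big|\le8\cut{\mb X}\max_n\|\mb v_n\|^2 .
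\end{equation}
The first inequality follows by splitting $\mb u$ into positive and negative parts. The second is Grothendieck's inequality; see \cite{AN}.

\subsection{IeClam and the Log Cut Distance}

An IeClam code \cite{ZL} consists of inclusive features $\mb T\in\R^{N\times C_+}$ and exclusive features $\mb S\in\R^{N\times C_-}$. It is decoded to
\[\mb P=1-\exp\big(-\mb T\mb T^\top+\mb S\mb S^\top\big).\]
The code lies in the \emph{pairwise cone} if $C_+=C_-$ and $|s_{n,c}|\le t_{n,c}$ for all $n,c$. In that case $\mb P$ has entries in $[0,1)$. PieClam adds a prior but has the same decoder, so our results apply to both models. The \emph{log cut distance} of \cite{ZL} is
\[D_\square(\mb P\|\mb A)=\inf_{0<\delta\le1}\Big(\delta+\big\|\tilde{\mb P}-\tilde{\mb A}_\delta\big\|_\square\Big),\qquad
\tilde{\mb P}=-\log(1-\mb P),\quad\tilde{\mb A}_\delta=-\log\big(1-(1-\delta)\mb A\big).\]
As in the universality theorems of \cite{ZL}, we use it for all $\mb A\in\mathcal A_N$.

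\subsection{General Encoders and Decoders}

\begin{definition}
Let $M\ge1$. A \emph{continuous encoder} is a continuous map $\mb Z=(\mb z_1,\dots,\mb z_N)$ from $\mathcal A_N$ to $([-1,1]^M)^N$. An \emph{$L$-Lipschitz decoder} is a symmetric function $D:[-1,1]^M\times[-1,1]^M\to[0,1]$ such that
\[|D(\mb z,\mb y)-D(\mb z',\mb y)|\le L\|\mb z-\mb z'\|_\infty\quad\text{for all }\mb z,\mb z',\mb y.\]
The decoded graph is $\mb D(\mb Z)=(D(\mb z_n,\mb z_m))_{n,m}$. The \emph{cut error} of the pair is $\max_{\mb A\in\mathcal A_N}\cut{\mb D(\mb Z(\mb A))-\mb A}$.
\end{definition}

Both maps may depend on $N$ and on the target error. Any continuous encoder is bounded, so the cube only fixes the scale at which $L$ is measured. Without continuity of the encoder, the weak regularity lemma \cite{FK} gives a dimension independent of $N$: each node stores the name of its class and the corresponding row of block densities.

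\section{Limits of Universality}

\subsection{IeClam and PieClam Need Almost $N$ Communities}

For $0<x\le1$, let $\psi(x)=x\log(e/x)=\min_{0<\delta\le1}\big(\delta+x\log(1/\delta)\big)$.

\begin{theorem}\label{thm:clam}
Let $1\le C\le N-2$ and $\theta=1-(C+1)/N$.
\begin{enumerate}
\item For every continuous map $\mb A\mapsto(\mb T,\mb S)$ on $\mathcal A_N$ with $\min\{C_+,C_-\}\le C$, there is $\mb A\in\mathcal A_N$ of rank at most two with $D_\square(\mb P\|\mb A)\ge\psi(\theta^2/8)$.
\item There is a continuous map into the pairwise cone, with $C_+=C_-=C$, such that $D_\square(\mb P\|\mb A)\le\psi((1-C/N)^2)$ for all $\mb A\in\mathcal A_N$.
\end{enumerate}
\end{theorem}

The two bounds differ by a factor of at most $32$. Since $\psi(x)\ge x$, error $\epsilon$ requires $\min\{C_+,C_-\}\ge(1-\sqrt{8\epsilon})N-1$. The proof, in Appendix~\ref{app:clam}, is a short application of the Borsuk--Ulam theorem that relies on bilinearity.

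\subsection{A Lower Bound for All Lipschitz Decoders}

A different decoder can do better than IeClam, but it cannot remove the dependence on $N$ while keeping $L$ bounded.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. If a continuous encoder and an $L$-Lipschitz decoder have cut error at most $\epsilon$, where $0<\epsilon\le\epsilon_0$, then
\[M\log(2+L)\ge c\min\{\sqrt N/\epsilon,\ N\}.\]
\end{theorem}

In particular, a dimension independent of $N$ forces $L$ to grow exponentially in $\sqrt N$.

The proof is in Appendices~\ref{app:tools}--\ref{app:lower}. We build graphs from $r\approx\epsilon^{-2}$ orthonormal vectors in $\R^N$, in such a way that changing their signs does not change the graph. After rounding, a code and the $r$ coordinates of its node take about $h=M\log(2+L)+r$ bits. We consider the joint distribution of this pair at a random node. Accurate decoding forces the distribution into a superlevel set of a free energy. The Hessian of the free energy has only $O(h^2)$ nonnegative eigenvalues, so up to homotopy this set has dimension $O(h^2)$. A Borsuk--Ulam theorem for frames requires dimension $\Omega(Nr)$, which gives $h=\Omega(\sqrt{Nr})$.

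\subsection{A Matching Autoencoder}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that, for all $0<\epsilon\le1/2$ and $N\ge K\epsilon^{-24}$, there are a continuous encoder and a $1$-Lipschitz decoder with cut error at most $\epsilon$ and $M\le K\sqrt N/\epsilon$.
\end{theorem}

The encoder first computes a description of each node of length $O(N)$, which requires no choice of signs or bases. Each node keeps a fixed random subset of $O(\sqrt N/\epsilon)$ coordinates. Two nodes then share about $\epsilon^{-2}$ coordinates, and the decoder takes the median of their products. This estimate is noisy, and the encoder compensates in advance for its bias by solving a convex problem. The proof is in Appendix~\ref{app:upper}.

Both theorems carry over to the log cut distance, provided that decoded probabilities are capped at $1-\epsilon/2$. This is the regularization level used in the proofs of \cite{ZL}.

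\begin{corollary}\label{cor:log}
Let $\epsilon>0$ be below a suitable absolute constant, and let $R=\log(2/\epsilon)$. Consider models $\mb P=1-\exp(-R\,\mb D(\mb Z(\mb A)))$, with a continuous encoder and an $L$-Lipschitz decoder, such that $D_\square(\mb P\|\mb A)\le\epsilon$ for all $\mb A\in\mathcal A_N$. Every such model has
\[M\log(2+L)=\Omega\big(\min\{R\sqrt N/\epsilon,\ N\}\big).\]
If $N\ge K(2R/\epsilon)^{24}$, there is such a model with $L=1$ and $M=O(R\sqrt N/\epsilon)$.
\end{corollary}

\subsection{Stable Encoders of Simple Graphs}

Continuity is vacuous on the finite set of simple graphs. There we call an encoder into $([-1,1]^M)^N$ \emph{$\eta$-stable} if $\frac1N\sum_n\|\mb z_n(\mb A)-\mb z_n(\mb A')\|_\infty\le\eta$ whenever $\mb A$ and $\mb A'$ differ in one edge.

\begin{theorem}\label{thm:simple}
Let $L,\eta>0$. Suppose that an $\eta$-stable encoder and an $L$-Lipschitz decoder satisfy $\cut{\mb D(\mb Z(\mb A))-\mb A}\le1/100$ for every simple graph $\mb A$ on $[N]$. Then
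\[M\log(2+L)=\Omega\Big(\sqrt{\min\{N,\ 1/(L\eta)\}}\Big).\]
\end{theorem}

So if $M$ and $L$ are fixed and $N$ is large, flipping some single edge in some graph moves a constant fraction of all codes by a constant amount. The proof is in Appendix~\ref{app:simple}.

\section{Conclusion}

The universality of PieClam cannot be realized by a continuous encoder. For weighted graphs and large $N$, continuity raises the number of communities to nearly $N$, and the best $1$-Lipschitz decoder needs dimension $\Theta(\sqrt N/\epsilon)$ for a small cut error $\epsilon$.

Our analysis has three limitations. First, we did not optimize the exponent $24$, and we do not know if Theorem~\ref{thm:lower} is tight for $N$ between $\epsilon^{-2}$ and $\epsilon^{-24}$. Second, the encoder of Theorem~\ref{thm:upper} uses node names, so it is not permutation equivariant. Third, for a randomly initialized continuous encoder, our lower bounds give a bad graph for every seed. They do not exclude that each fixed graph is encoded well for most seeds.

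\begin{thebibliography}{99}\small
\bibitem{AAK} K. Adiprasito, S. Avvakumov, R. Karasev. A subexponential size $\mathbb{RP}^n$. \emph{Combinatorica}, 2022.
\bibitem{AN} N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{AF} A. Andreotti, T. Frankel. The Lefschetz theorem on hyperplane sections. \emph{Ann. of Math.}, 1959.
\bibitem{BK} L. Babai, P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. \emph{CCC}, 1997.
\bibitem{CCFH} Y. H. Chan, S. Chen, F. Frick, J. T. Hull. Borsuk--Ulam theorems for products of spheres and Stiefel manifolds revisited. arXiv:1902.00935.
\bibitem{dHF} P. de Haan, L. Falorsi. Topological constraints on homeomorphic auto-encoding. arXiv:1812.10783.
\bibitem{DHM} R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 1989.
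\bibitem{DLS} N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{FH} E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. \emph{Ergodic Theory Dynam. Systems}, 1988.
\bibitem{ICG} B. Finkelshtein, \.I. \.I. Ceylan, M. Bronstein, R. Levie. Learning on large graphs using intersecting communities. arXiv:2405.20724.
\bibitem{Fr} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{FHMNV} F. Frick, K. Hosseini, E. Myzelev, A. Narayanan, A. Vasileuski. Preprint on vertex numbers of triangulations of real projective space, 2026. (Attribution from memory; not used in any proof.)
\bibitem{FHV} F. Frick, K. Hosseini, A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.
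\bibitem{FK} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{IS} P. Indyk, S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. \emph{RANDOM}, 2010.
\bibitem{Ka} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 1977.
\bibitem{LV} Yu. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{Sz} S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. \emph{Bull. Acad. Polon. Sci.}, 1978.
\bibitem{TTV} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{Wa} A. Wasserman. Equivariant differential topology. \emph{Topology}, 1969.
\bibitem{Zh} G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408.
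\bibitem{ZL} D. Zilberg, R. Levie. PieClam: a universal graph autoencoder based on overlapping inclusive and exclusive communities. arXiv:2409.11618.
\end{thebibliography}

\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Proofs}

\subsection{Proof of the Bounds for IeClam}\label{app:clam}

For $k<N$, let $\mathcal X_k$ be the set of $\mb u\in[-1,1]^N$ with at most $k$ coordinates in $(-1,1)$. This is the $k$-skeleton of the cube, so it is $(k-1)$-connected. Extending over one hemisphere at a time gives a continuous odd map from the sphere $S^k$ to $\mathcal X_k$. By the Borsuk--Ulam theorem, every continuous odd map $\mathcal X_k\to\R^k$ therefore has a zero.

\begin{proof}[Proof of Theorem~\ref{thm:clam}]
Suppose that $C_+\le C$. Let $\mb A(\mb u)=\max\{\mb u\mb u^\top,0\}$, which has rank at most two and is even in $\mb u$. The odd map $\mb u\mapsto\mb T(\mb A(\mb u))^\top\mb u$ vanishes at some $\mb u\in\mathcal X_C$. At this point $\langle\tilde{\mb P},\mb u\mb u^\top\rangle\le0$. All terms of $\langle\tilde{\mb A}_\delta,\mb u\mb u^\top\rangle$ are nonnegative, and at least $(N-C)^2/2$ ordered pairs have $u_nu_m=1$. By \eqref{eq:tests},
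\begin{equation}\label{eq:clam}
\big\|\tilde{\mb P}-\tilde{\mb A}_\delta\big\|_\square\ge\tfrac18\theta^2\log(1/\delta)\quad\text{for all }0<\delta\le1.
\end{equation}

Suppose instead that $C_-\le C$, and let $\mb A(\mb u)=\max\{-\mb u\mb u^\top,0\}$. For each $j$, the odd map
\[\mb u\mapsto\Big(\mb S(\mb A(\mb u))^\top\mb u,\ \sum_nu_n^{2j+1}\Big)\]
has a zero in $\mathcal X_{C+1}$. At this zero, the positive and the negative terms of the sum each have total absolute value at least $\theta N/2$. Let $\mb u$ be a limit point of these zeros as $j\to\infty$. Coordinates whose limit lies in $(-1,1)$ contribute nothing in the limit. So $\mb u$ has at least $\theta N/2$ coordinates equal to $1$, and at least $\theta N/2$ equal to $-1$. By continuity $\mb S^\top\mb u=0$, and hence $\langle\tilde{\mb P},\mb u\mb u^\top\rangle\ge0$. On the other hand $\langle\tilde{\mb A}_\delta,\mb u\mb u^\top\rangle\le-\frac12\theta^2\log(1/\delta)$, so \eqref{eq:clam} holds again. Adding $\delta$ and minimizing proves Part 1.

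For Part 2, let $\delta=(1-C/N)^2$ and $\mb B=\tilde{\mb A}_\delta$. Let $\mb X$ consist of the first $C$ columns of the identity. Let $\mb Y$ consist of the first $C$ columns of $\mb B$, with the first $C$ rows halved. The code $\mb T=(\mb X+\mb Y)/\sqrt2$, $\mb S=(\mb X-\mb Y)/\sqrt2$ is continuous and lies in the pairwise cone. The matrix $\tilde{\mb P}=\mb X\mb Y^\top+\mb Y\mb X^\top$ is zero on the block $n,m>C$ and equals $\mb B$ elsewhere. So the error is at most $\delta+\delta\log(1/\delta)=\psi(\delta)$.
\end{proof}

\subsection{Tools From Topology and Convex Geometry}\label{app:tools}

The group $\Gamma=\{\pm1\}^r$ acts on $\R^r$ by changing signs of coordinates, and on matrices with $r$ columns by changing signs of columns. Let $V_{d,r}$ be the space of $d\times r$ matrices with orthonormal columns. We write $\Gamma_x$ for the stabilizer of a point $x$. We use three published results.

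\begin{theorem}[\cite{FH}; see {\cite[Theorem 3.1]{CCFH}}]\label{thm:FH}
For $1\le r<d$, every continuous $\Gamma$-equivariant map $V_{d,r}\to\R^{(d-r)\times r}$ has a zero.
\end{theorem}

\begin{theorem}[{\cite[Section 4]{Wa}}]\label{thm:Wa}
Let a finite group $\Gamma$ act smoothly on a closed manifold. Every smooth invariant function is a $C^2$ limit of smooth invariant functions with nondegenerate critical points. Let $f$ be a function of the latter kind, and $b$ a regular value. Then $\{f\ge b\}$ is equivariantly homotopy equivalent to a space built from the empty set by successively attaching copies of $\Gamma\times_{\Gamma_x}B_x$ along their boundaries, one for each orbit of critical points $x$ in $\{f>b\}$. Here $B_x$ is the unit ball of the positive eigenspace of the Hessian at $x$, for an invariant metric.
\end{theorem}

\begin{theorem}[\cite{Ka,Sz}]\label{thm:Ka}
There is an absolute constant $0<\kappa<1$ such that a uniformly random subspace of $\R^J$, of any given dimension at most $2J/3$, has the following property with probability greater than $1/2$: all its vectors satisfy $\|\mb w\|_1\ge\kappa\sqrt J\|\mb w\|$.
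\end{theorem}

We call a subspace with this property a \emph{Kashin subspace}. The next lemma combines Theorem~\ref{thm:Wa} with the usual cell-by-cell extension argument.

\begin{lemma}\label{lem:morse}
Let $\Gamma=\{\pm1\}^r$ act orthogonally on Euclidean spaces $X$ and $W$. Let $F$ be a smooth invariant function on an invariant open subset of $X$, with all sets $\{F\ge s\}$ compact. Let $a<b$, and let $q\ge0$ be an integer. Suppose that at every $x\in\{F\ge a\}$,
\begin{enumerate}
\item[(i)] the Hessian of $F$ is negative definite on a subspace of codimension at most $q$;
\item[(ii)] the subspace of $W$ fixed by $\Gamma_x$ has dimension greater than $q$.
\end{enumerate}
Then there is a continuous equivariant map from $\{F\ge b\}$ to the unit sphere of $W$.
\end{lemma}

\begin{proof}
Compose $F$ with a smooth nondecreasing function that is the identity on $[a,\infty)$ and constant on $(-\infty,a-1]$. The result extends smoothly to the sphere $X\cup\{\infty\}$. Property (i) survives $C^2$-small perturbations on the compact set $\{F\ge a\}$. So Theorem~\ref{thm:Wa} gives an invariant function $f$ with nondegenerate critical points, and a regular value $b'$, such that
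\[\{F\ge b\}\subset\{f\ge b'\}\subset\{F>a\}\]
and all the attached balls $B_x$ have dimension at most $q$. It suffices to extend any $\Gamma_x$-equivariant map from $\partial B_x$ to the unit sphere of $W$ over all of $B_x$.

The elements of $\Gamma_x$ are commuting involutions. So we may identify $B_x$ with a cube on which $\Gamma_x$ acts by sign changes. The coordinate hyperplanes and the faces divide the cube into cells, and an element that preserves a cell fixes it pointwise. We extend in order of increasing dimension, over one cell in each orbit, and use equivariance for the others. A cell with stabilizer $\Gamma'\subset\Gamma_x$ has its boundary mapped into the unit sphere of the subspace fixed by $\Gamma'$. By (ii) this sphere has dimension at least $q$. The cell has dimension at most $q$, so the map extends over the cell with values in that sphere.
\end{proof}

\subsection{The Free Energy Argument}

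\begin{proposition}\label{prop:key}
Let $1\le r<d$, $0<\gamma\le1$ and $\Lambda\ge1$. Let $\Phi=D-\alpha$, where $D$ is an $L$-Lipschitz decoder and $\alpha\in[0,1]$. For $n\in[N]$, let $\mb z_n:V_{d,r}\to[-1,1]^M$ be continuous and $\Gamma$-invariant, and let $\mb v_n:V_{d,r}\to\R^r$ be continuous and $\Gamma$-equivariant. Suppose that everywhere on $V_{d,r}$,
\[\max_n\|\mb v_n\|^2\le\Lambda r,\qquad\frac1N\sum_n\mb v_n\mb v_n^\top\preceq\mb I,\qquad\frac1{N^2}\sum_{n,m}\Phi(\mb z_n,\mb z_m)\,\mb v_n^\top\mb v_m\ge\gamma\sqrt r.\]
Then $M\log(2+L)+r\ge c(\gamma,\Lambda)\sqrt{r(d-r)}$, where $c(\gamma,\Lambda)>0$ depends only on $\gamma$ and $\Lambda$.
\end{proposition}

\begin{proof}
\emph{Step 1: a finite alphabet.} Let $\mathcal Z\subset[-1,1]^M$ be a product grid that contains the corners and has spacing at most $\gamma/(4L)$. It needs at most $2+8L/\gamma$ points per axis. Let $\mathcal W$ be the set of points of $\mathbb Z^r$ of norm at most $(\sqrt\Lambda+1)\sqrt r$. Comparing volumes gives $\log|\mathcal W|=O(r\log(1+\Lambda))$. Let $\Gamma$ act on $\mathcal Y=\mathcal Z\times\mathcal W$ through the second factor, and put
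\[h=\log|\mathcal Y|+3r.\]
It suffices to prove that $h\ge\gamma^2\sqrt{r(d-r)}/1152$.

For $y=(\mb z,\mb w)$ and $y'=(\mb z',\mb w')$ in $\mathcal Y$, and a probability vector $\mu$ on $\mathcal Y$, define
\[\phi(y,y')=\Phi(\mb z,\mb z')\frac{\mb w^\top\mb w'}{\sqrt r},\qquad Q(\mu)=\sum_{y,y'}\mu_y\mu_{y'}\phi(y,y'),\qquad\Sigma(\mu)=\E_\mu\,\mb w\mb w^\top.\]

Given $\mb U\in V_{d,r}$, pick a uniformly random node $n$. Round each coordinate of $(\mb z_n(\mb U),\mb v_n(\mb U))$ independently to one of its two neighboring grid points or integers, preserving its mean. Let $\mu_{\mb U}$ be the law of the resulting point of $\mathcal Y$. The map $\mb U\mapsto\mu_{\mb U}$ is continuous and equivariant.

Rounding adds variance at most $1/4$ to each coordinate of $\mb v_n$, so $\Sigma(\mu_{\mb U})\preceq\frac54\mb I$. It changes $\Phi$ by at most $\gamma/2$. Independent roundings of $\mb v_n$ and $\mb v_m$ have expected inner product $\mb v_n^\top\mb v_m$, and
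\begin{equation}\label{eq:second}
\frac1{N^2}\sum_{n,m}(\mb v_n^\top\mb v_m)^2=\Big\|\frac1N\sum_n\mb v_n\mb v_n^\top\Big\|_F^2\le r.
\end{equation}
Hence $Q(\mu_{\mb U})\ge\gamma/2$. Now mix every $\mu_{\mb U}$ with the same sufficiently small multiple of the uniform distribution, keeping the notation. We obtain
\[\Sigma(\mu_{\mb U})\preceq\tfrac32\mb I,\qquad Q(\mu_{\mb U})\ge\gamma/3,\]
and all entries of all $\mu_{\mb U}$ are bounded away from zero.

\emph{Step 2: the free energy.} Let $X$ be the affine hull of the simplex on $\mathcal Y$, with origin at the uniform distribution. Let $\lambda=6h/\gamma$. On the open subset of $X$ where all $\mu_y>0$ and $\Sigma(\mu)\prec2\mb I$, define
\[F(\mu)=\lambda Q(\mu)-\sum_y\mu_y\log\big(|\mathcal Y|\mu_y\big)+\log\det\big(\mb I-\tfrac12\Sigma(\mu)\big)+\beta\sum_y\log\mu_y .\]
Here $\beta>0$ is so small that the last term is at least $-1$ at every $\mu_{\mb U}$. The function $F$ is smooth and invariant. It tends to $-\infty$ at the boundary of its domain, so its superlevel sets are compact. Its last three terms are nonpositive, so
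\begin{equation}\label{eq:Qlarge}
F(\mu)\ge h/2\quad\Longrightarrow\quad Q(\mu)\ge\gamma/12.
\end{equation}
On our family of distributions,
\begin{equation}\label{eq:Flarge}
F(\mu_{\mb U})\ge2h-\log|\mathcal Y|-r\log4-1\ge h.
\end{equation}

\emph{Step 3: the Hessian.} The last two terms of $F$ are concave. Write a tangent vector as $(\sqrt{\mu_y}\,\xi_y)_y$, and let $\mb K=(\sqrt{\mu_y\mu_{y'}}\,\phi(y,y'))_{y,y'}$. The Hessian of $F$ on this vector is at most
\[2\lambda\,\xi^\top\mb K\xi-\|\xi\|^2 .\]
Since $|\Phi|\le1$,
\[\|\mb K\|_F^2\le\frac1r\,\E_{\mu\otimes\mu}(\mb w^\top\mb w')^2=\frac1r\|\Sigma(\mu)\|_F^2\le4.\]
So at most $q=\lfloor64\lambda^2\rfloor$ eigenvalues of $\mb K$ exceed $1/(4\lambda)$. If $\xi$ is orthogonal to their eigenvectors, the Hessian is at most $-\|\xi\|^2/2$. This is condition (i) of Lemma~\ref{lem:morse}.

\emph{Step 4: the stabilizers.} Suppose that $F(\mu)\ge h/2$. Let $I\subset[r]$ be the set of coordinates that no element of $\Gamma_\mu$ flips. If $i\notin I$, then $\sum_{\mb w}\mu_{(\mb z,\mb w)}w_i=0$ for every $\mb z$, so coordinate $i$ contributes nothing to $Q(\mu)$. By \eqref{eq:Qlarge} and Cauchy--Schwarz,
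\[\frac\gamma{12}\le Q(\mu)\le\frac{\|\Sigma(\mu)_{I,I}\|_F}{\sqrt r}\le2\sqrt{|I|/r}.\]
The subspace of $W=\R^{(d-r)\times r}$ fixed by $\Gamma_\mu$ thus has dimension $(d-r)|I|\ge\gamma^2r(d-r)/576$.

Suppose that $\gamma^2r(d-r)/576>64\lambda^2$. Then Lemma~\ref{lem:morse} applies with $a=h/2$ and $b=h$. By \eqref{eq:Flarge}, we can compose the resulting map with $\mb U\mapsto\mu_{\mb U}$. This gives an equivariant map $V_{d,r}\to W$ with no zero, contradicting Theorem~\ref{thm:FH}. Therefore $\gamma^2r(d-r)/576\le2304h^2/\gamma^2$, which is the required bound on $h$.
\end{proof}

\subsection{Proof of the Lower Bound for Lipschitz Decoders}\label{app:lower}

Theorem~\ref{thm:lower} follows from the case $\mb E_2=0$ of the next proposition. The term $\mb E_2$ is needed for Corollary~\ref{cor:log}.

\begin{proposition}\label{prop:robust}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let $D$ be an $L$-Lipschitz decoder, and let $\mb Z$ be a continuous encoder defined on the symmetric matrices $\mb B\in[0,\frac12]^{N\times N}$. Suppose that for each $\mb B$ we can write
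\[\mb D(\mb Z(\mb B))-\mb B=\mb E_1+\mb E_2,\qquad\cut{\mb E_1}\le\epsilon,\quad\|\mb E_2\|_\infty\le\epsilon_0.\]
Then $M\log(2+L)\ge c\min\{\sqrt N/\epsilon,N\}$.
\end{proposition}

\begin{proof}
Let $\Lambda=8/\kappa^4$, $\gamma=\kappa^2/32$, $d=\lfloor N/2\rfloor$ and $r=\lfloor c_1\min\{\epsilon^{-2},N\}\rfloor$. Here $0<c_1\le1/12$ is an absolute constant with
\[8\Lambda\sqrt{c_1}\le\kappa^2/64,\qquad\sqrt{c_1}\le c(\gamma,\Lambda)/4.\]
Put $\epsilon_0=\min\{\sqrt{c_1},\kappa^2/64\}$. For $N<1/c_1$ the claim holds for small $c$, because $M\ge1$. Otherwise $r\ge1$ and $d-r\ge N/4$.

Identify $V_{d,r}$ with the matrices $\mb U\in\R^{N\times r}$ whose columns are orthonormal and lie in a fixed Kashin subspace of dimension $d$. Let $\mb w_n\in\R^r$ be $\sqrt N$ times the $n$th row of $\mb U$. Then $\frac1N\sum_n\mb w_n\mb w_n^\top=\mb I$, and $\frac1N\sum_n|\mb w_n^\top\mb a|\ge\kappa\|\mb a\|$ for all $\mb a\in\R^r$. Using this first for $\mb a=\mb w_m$, and then for the coordinate vectors,
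\[\frac1{N^2}\sum_{n,m}|\mb w_n^\top\mb w_m|\ge\frac\kappa N\sum_m\|\mb w_m\|\ge\frac\kappa{N\sqrt r}\sum_m\|\mb w_m\|_1\ge\kappa^2\sqrt r .\]

Let $\mb v_n$ be the projection of $\mb w_n$ onto the ball of radius $\sqrt{\Lambda r}$ about the origin. These maps are continuous and equivariant, and they satisfy the first two conditions of Proposition~\ref{prop:key}. At most $N/\Lambda$ of the vectors move. By Cauchy--Schwarz, the pairs that involve them contribute at most $\sqrt{2r/\Lambda}=\kappa^2\sqrt r/2$ to the left side above. So, using also \eqref{eq:second}, the matrix $\mb X=(\mb v_n^\top\mb v_m/\sqrt r)_{n,m}$ satisfies $\kappa^2/2\le\av{|\mb X|}\le1$.

The hard graphs are
\[\mb B(\mb U)=\tfrac14\big(1+\clip(\mb X/\kappa^2)\big).\]
They depend continuously on $\mb U$ and are $\Gamma$-invariant, and so are the codes $\mb z_n(\mb B(\mb U))$. The inequality $x\clip(x/\kappa^2)\ge|x|-\kappa^2/4$ gives $\av{\mb B-\frac14,\mb X}\ge\kappa^2/16$. By \eqref{eq:tests},
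\[\av{\mb D(\mb Z(\mb B))-\tfrac14,\mb X}\ge\kappa^2/16-8\epsilon\Lambda\sqrt r-\epsilon_0\ge\gamma.\]
Proposition~\ref{prop:key}, with $\alpha=1/4$, now yields
\[M\log(2+L)\ge\tfrac12c(\gamma,\Lambda)\sqrt{rN}-r\ge\tfrac14c(\gamma,\Lambda)\sqrt{rN}.\]
Finally, $r\ge\frac12c_1\min\{\epsilon^{-2},N\}$.
\end{proof}

\subsection{Proof of the Upper Bound}\label{app:upper}

Let $t\ge1$ and $N\ge K_1t^{12}$, where $K_1$ is a large absolute constant. We construct an autoencoder with cut error $O(t^{-1/2})$ and $M=O(\sqrt{tN})$. Taking $t$ to be a large constant times $\epsilon^{-2}$ then proves Theorem~\ref{thm:upper}.

\paragraph{Step 1: the link function.}
For $\rho\in[-1,1]$, let $W_\rho$ be the sum of a Poisson$(t)$ number of independent signs of mean $\rho$. Let $\sigma(\rho)=\E\sign W_\rho$, with $\sign0=0$. The function $\sigma$ is odd. Coupling the signs monotonically shows that it is nondecreasing and $t$-Lipschitz. The variable $W_\rho$ has mean $t\rho$ and variance $t$. So for $\rho>0$,
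\[1-\sigma(\rho)\le2\Pr(W_\rho\le0)\le\frac{2\,\E|W_\rho-t\rho|}{t\rho}\le\frac2{\rho\sqrt t}.\]
It follows that
\begin{equation}\label{eq:link}
(b-\sigma(\rho))\rho\le2/\sqrt t\qquad\text{for all }b,\rho\in[-1,1].
\end{equation}

\paragraph{Step 2: a continuous low-rank representation.}
Put $\mb B=2\mb A-1$. Let $\mathcal G$ be the set of positive semidefinite $2N\times2N$ matrices with diagonal entries at most $1$. For $\mb G\in\mathcal G$, let $\mb Y(\mb G)=(\kappa^2g_{n,N+m})_{n,m\in[N]}$. Let $\hat\sigma$ be a primitive of $\sigma$, and let $\mb G=\mb G(\mb A)$ minimize
\[\av{\hat\sigma(\mb Y(\mb G))}-\av{\mb B,\mb Y(\mb G)}+\frac{\|\mb G\|_F^2}{4N^2\sqrt t}\]
over $\mathcal G$. The objective is strictly convex and $\mathcal G$ is compact and convex. So the minimizer is unique, and it depends continuously on $\mb A$.

Write $\mb Y=\mb Y(\mb G)$. For $\mb G'\in\mathcal G$ we have $\operatorname{tr}(\mb G(\mb G'-\mb G))\le\|\mb G'\|_F^2/4\le N^2$. The first-order optimality condition and \eqref{eq:link} therefore give
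\[\av{\mb B-\sigma(\mb Y),\mb Y(\mb G')}\le\av{\mb B-\sigma(\mb Y),\mb Y}+\frac1{2\sqrt t}\le\frac3{\sqrt t}.\]
Taking $\mb G'=\mb s\mb s^\top$ with $\mb s=(\pm\mb 1_{\mathcal U},\mb 1_{\mathcal V})$ shows that $\cut{\mb B-\sigma(\mb Y)}\le3/(\kappa^2\sqrt t)$.

Let $\mb H=\mb H(\mb A)$ be obtained from $\mb G$ by replacing each eigenvalue $x$ with $\sqrt{\max\{x-N/t^3,0\}}$. This is a continuous operation. Since $\operatorname{tr}\mb G\le2N$ and $\mb H\mb H^\top\preceq\mb G$, the matrix $\mb H$ belongs to
\[\mathcal H=\big\{\mb H\in\R^{2N\times2N}:\ \operatorname{rank}\mb H\le2t^3,\ \text{and every row satisfies }\|\mb h_k\|\le1\big\}.\]
The eigenvalues of $\mb G-\mb H\mb H^\top$ lie in $[0,N/t^3]$ and sum to at most $2N$. Hence $\|\mb G-\mb H\mb H^\top\|_F^2\le2N^2/t^3$. As $\sigma$ is $t$-Lipschitz,
\begin{equation}\label{eq:lowrank}
\cut{\mb B-\sigma(\mb Y(\mb H\mb H^\top))}=O(t^{-1/2}).
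\end{equation}

\paragraph{Step 3: bounded coordinates.}
Let $J=6N$. By Theorem~\ref{thm:Ka} and a union bound, there is an orthogonal decomposition $\R^J=E_0\oplus E_1\oplus E_2$ into parts of dimension $2N$ such that $E_0\oplus E_1$ and $E_0\oplus E_2$ are Kashin subspaces. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto these two subspaces, and identify $E_0$ isometrically with $\R^{2N}$. On $E_0\oplus E_i$, the support function of $\Pi_i([-1,1]^J)$ is the $\ell^1$ norm. So this set contains the ball of radius $\kappa\sqrt J$ in $E_0\oplus E_i$.

For $\mb h\in E_0$ with $\|\mb h\|\le1$, let $\mb f_i(\mb h)$ be the minimizer of
\[\|\Pi_i\mb x-\kappa\sqrt J\,\mb h\|^2+\|\mb x\|^2/J\qquad\text{over }\mb x\in[-1,1]^J.\]
The minimum is at most $1$, so $\|\Pi_i\mb f_i(\mb h)-\kappa\sqrt J\,\mb h\|\le1$. Put $\Delta=\mb f_i(\mb h)-\mb f_i(\mb h')$. Adding the two optimality conditions gives
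\[\|\Pi_i\Delta\|^2+\|\Delta\|^2/J\le\kappa\sqrt J\,(\mb h-\mb h')^\top\Pi_i\Delta\le\|\Pi_i\Delta\|^2+J\|\mb h-\mb h'\|^2/4 .\]
Thus $\mb f_i$ is $J$-Lipschitz.

For $\mb H\in\mathcal H$ and $n\in[N]$, set $\mb x_n=\mb f_1(\mb h_n)$ and $\mb x_{N+n}=\mb f_2(\mb h_{N+n})$. All these vectors have norm at most $\sqrt J$. The $E_0$-component of $\mb x_k$ is within distance $1$ of $\kappa\sqrt J\,\mb h_k$. The $E_1$-component of $\mb x_n$ and the $E_2$-component of $\mb x_{N+m}$ have norm at most $1$. Hence
\begin{equation}\label{eq:rho}
\rho_{n,m}:=\mb x_n^\top\mb x_{N+m}/J\quad\text{satisfies}\quad|\rho_{n,m}-\kappa^2\mb h_n^\top\mb h_{N+m}|\le4/\sqrt J.
\end{equation}

\paragraph{Step 4: sampling.}
Let $p=\sqrt{t/J}$. For $k\in[2N]$ and $j\in[J]$, draw independent variables $\omega_{k,j}$. Each equals a symbol $*$ with probability $1-p$, and is otherwise uniform in $[-1,1]$. Let $\mathcal S_k=\{j:\omega_{k,j}\ne*\}$. For $j\in\mathcal S_k$, define $\zeta_{k,j}=\clip(N(x_{k,j}-\omega_{k,j}))$. Let $\mb Q(\mb H)$ be the $N\times N$ matrix with entries
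\[q_{n,m}=\operatorname{median}\big(\zeta_{n,j}\,\zeta_{N+m,j}:\ j\in\mathcal S_n\cap\mathcal S_{N+m}\big).\]
The median of a list of even length is the mean of its two middle values, and that of the empty list is $0$. The median is $1$-Lipschitz in the maximum norm. On a list of signs, it equals the sign of the sum.

Fix $\mb H,n,m$. Replacing every $\zeta_{k,j}$ by $\sign(x_{k,j}-\omega_{k,j})$ changes the list with probability at most $2t/N$. After this replacement, each $j$ independently contributes, with probability $p^2$, one sign of mean $x_{n,j}x_{N+m,j}$. Now let each $j$ contribute a Poisson$(p^2)$ number of independent such signs instead. This changes the law by at most $Jp^4=t^2/J$ in total variation, and the sum of the signs becomes $W_{\rho_{n,m}}$. Together with \eqref{eq:rho},
\begin{equation}\label{eq:mean}
\big\|\E\,\mb Q(\mb H)-\sigma(\mb Y(\mb H\mb H^\top))\big\|_\infty\le\frac{4t}N+\frac{2t^2}J+\frac{4t}{\sqrt J}=O(t^{-1/2}).
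\end{equation}

\paragraph{Step 5: one sample serves all graphs.}
Let $\mathcal E$ be the event that every $|\mathcal S_k|\le2pJ$, and that every $j$ lies in at most $2pN$ of the sets $\mathcal S_{N+1},\dots,\mathcal S_{2N}$. By the Chernoff bound, $\mathcal E$ fails with probability at most $8Ne^{-pN/3}<1/2$.

We use Freedman's inequality \cite{Fr}: a martingale with increments bounded by $b$, and with total conditional variance at most $v$, deviates by $s$ with probability at most $2\exp(-s^2/(2v+2bs))$. Consider a function of $NJ$ of the variables $\omega_{k,j}$ that changes by at most $b$ when one variable changes. Given the past, each increment of its Doob martingale has the form $g(\omega)-\E g(\omega)$, where $g$ has oscillation at most $b$. Its variance is at most $\E(g(\omega)-g(*))^2\le pb^2$. So we may take $v=NJpb^2$.

Fix $\mb H\in\mathcal H$ and $\mathcal U,\mathcal V\subset[N]$, and let $\Xi=\sum_{n\in\mathcal U,m\in\mathcal V}q_{n,m}$. Let $\omega''$ denote the variables with $k>N$. If $\omega''$ satisfies the second condition in $\mathcal E$, then changing one $\omega_{n,j}$ with $n\le N$ changes $\Xi$ by at most $4pN$. Changing one $\omega_{N+m,j}$ changes $\E[\Xi\mid\omega'']$ by at most $2pN$, since $q_{n,m}$ is affected only if $j\in\mathcal S_n$. We apply Freedman's inequality to $\Xi$ given $\omega''$, and then to $\E[\Xi\mid\omega'']$. In both cases $b=4pN$, $v=16N^3tp$ and $s=N^2/\sqrt t$, so that $2v+2bs\le40N^3tp$. This gives
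\begin{equation}\label{eq:conc}
\Pr\big(\mathcal E\text{ holds and }|\Xi-\E\Xi|>2N^2/\sqrt t\big)\le4\exp\Big(-\frac{N^{3/2}}{17\,t^{5/2}}\Big).
\end{equation}

Every matrix in $\mathcal H$ is a product of two matrices with $O(Nt^3)$ entries, all in $[-1,1]$. Rounding these entries shows that $\mathcal H$ contains an $N^{-3}$-net, for the largest row norm, of size $\exp(O(Nt^3\log N))$. Since $N\ge K_1t^{12}$, the ratio $\sqrt N/(t^{11/2}\log N)$ exceeds any given constant when $K_1$ is large. So the sum of \eqref{eq:conc} over the net and the $4^N$ pairs $(\mathcal U,\mathcal V)$ is less than $1/2$. Fix an outcome $\omega\in\mathcal E$ for which none of these deviations occurs.

Moving each row of $\mb H$ by at most $N^{-3}$ changes the entries of $\mb Q(\mb H)$ by at most $2NJ/N^3=12/N$. It changes the entries of $\sigma(\mb Y(\mb H\mb H^\top))$ by at most $2t/N^3$. With \eqref{eq:mean}, we get $\cut{\mb Q(\mb H)-\sigma(\mb Y(\mb H\mb H^\top))}=O(t^{-1/2})$ for all $\mb H\in\mathcal H$. By \eqref{eq:lowrank},
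\begin{equation}\label{eq:final}
\cut{\mb Q(\mb H(\mb A))-(2\mb A-1)}=O(t^{-1/2})\qquad\text{for all }\mb A\in\mathcal A_N.
\end{equation}

\paragraph{Step 6: the autoencoder.}
The code of node $n$ consists of its name in $\{\pm1\}^{\lceil\log_2N\rceil}$ and the two lists $(\zeta_{n,j})_{j\in\mathcal S_n}$ and $(\zeta_{N+n,j})_{j\in\mathcal S_{N+n}}$. Each list is padded with zeros to length $\lfloor2pJ\rfloor$. The code is continuous in $\mb A$, and $M=O(\sqrt{tN})$.

Given two points of $[-1,1]^M$ with valid names $n,m$ and arbitrary lists, the decoder forms the two medians and outputs $\frac12+\frac14(q_{n,m}+q_{m,n})$. This function is symmetric and takes values in $[0,1]$. It is $1$-Lipschitz in each argument, because the median is $1$-Lipschitz and distinct names are at distance $2$. Extend it to all pairs by McShane's extension theorem, for the metric $\|\mb z-\mb z'\|_\infty+\|\mb y-\mb y'\|_\infty$. Then symmetrize, and truncate to $[0,1]$. The result is a $1$-Lipschitz decoder, and by \eqref{eq:final} the cut error is $O(t^{-1/2})$. \qed

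\subsection{Proof of the Bounds in Log Cut Distance}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For the upper bound, apply Theorem~\ref{thm:upper} with accuracy $\epsilon/(2R)$ to the graph $\tilde{\mb A}_{\epsilon/2}/R\in\mathcal A_N$, and take $\delta=\epsilon/2$.

For the lower bound, encode a symmetric $\mb B\in[0,\frac12]^{N\times N}$ by the code $\mb Z$ of $\mb A=1-\exp(-R\mb B)$. There is $\delta\le2\epsilon$ with $\|R\,\mb D(\mb Z)-\tilde{\mb A}_\delta\|_\square\le2\epsilon$. Entrywise,
\[0\le R\mb B-\tilde{\mb A}_\delta=\log\Big(1+\frac{\delta\mb A}{1-\mb A}\Big)\le\delta e^{R/2}\le\sqrt{8\epsilon}.\]
For small $\epsilon$, Proposition~\ref{prop:robust} therefore applies with accuracy $2\epsilon/R$ and $\mb E_2=\tilde{\mb A}_\delta/R-\mb B$.
\end{proof}

\subsection{Proof of the Lower Bound for Simple Graphs}\label{app:simple}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
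Let $k=\lfloor\min\{N,1/(L\eta)\}/100\rfloor$. We may assume that $k\ge1$. Choose thresholds $\tau_{n,m}\in(-\frac12,\frac12)$, for $n<m$, that are algebraically independent over $\mathbb Q$. For $\mb u\in\mathcal X_k$, the field $\mathbb Q(u_1,\dots,u_N)$ has transcendence degree at most $k$. So at most $k$ of the numbers $|u_nu_m-\tau_{n,m}|$ vanish. The $(k+1)$st smallest of them is thus a positive continuous function on the compact set $\mathcal X_k$. Let $s\in(0,\frac12)$ be a lower bound for it.

Let $\mb A(\mb u)$ be the random simple graph with independent edges, whose probabilities are $(u_nu_m-\tau_{n,m})/s$ truncated to $[0,1]$. At most $k$ of these probabilities lie in $(0,1)$. The averaged code $\bar{\mb Z}(\mb u)=\E\,\mb Z(\mb A(\mb u))$ is continuous and even in $\mb u$.

Fix $\mb u$ and a possible outcome $\mb A$. Every other outcome is at most $k$ flips away, so
\[\av{|\mb D(\bar{\mb Z}(\mb u))-\mb D(\mb Z(\mb A))|}\le2Lk\eta\le0.02.\]
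If $n\ne m$ and $u_n,u_m\in\{\pm1\}$, then $(a_{n,m}-\frac12)u_nu_m=\frac12$. The other pairs form a fraction of at most $(2k+1)/N\le0.03$, and for them this product is at least $-\frac12$. By \eqref{eq:tests},
\[\av{\mb D(\bar{\mb Z}(\mb u))-\tfrac12,\mb u\mb u^\top}\ge0.47-0.04-0.02>0.4.\]
Compose with an odd map from $V_{k+1,1}=S^k$ to $\mathcal X_k$. Proposition~\ref{prop:key}, with $r=\Lambda=1$, $\alpha=\frac12$ and $\mb v_n=u_n$, gives $M\log(2+L)+1=\Omega(\sqrt k)$. The term $1$ can be absorbed, since $M\log(2+L)\ge\log2$.
\end{proof}

\section{Extended Related Work}\label{app:related}

\subsection{Universality and Regularity}

The universality theorems of \cite{ZL} rest on the weak regularity lemma \cite{FK} and on its version for intersecting communities \cite{ICG}. These results choose a decomposition separately for each graph, so there is no conflict with ours. We know of no earlier lower bound that grows with $N$ for continuous encoders at a fixed cut error, and of no earlier construction that matches one.

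\subsection{Obstructions to Continuous Encoding}

DeVore, Howard and Micchelli \cite{DHM} used the Borsuk--Ulam theorem to bound the total number of parameters of a continuous encoder. Theorem~\ref{thm:clam} is in this tradition. De Haan and Falorsi \cite{dHF} give topological constraints on the autoencoding of manifolds. Dym, Lawrence and Siegel \cite{DLS} show that several common group actions have no continuous canonicalization, and they restore continuity by averaging over several representatives. That work is the closest to ours in spirit. In our setting the code need not be a list of representatives, reconstruction is approximate, and the decoder sees only two nodes at a time.

\subsection{Square-Root Bounds in Topological Combinatorics}

The case $r=1$ of Proposition~\ref{prop:key} is close to the question of how many vertices are needed to triangulate $\mathbb{RP}^d$. Adiprasito, Avvakumov and Karasev \cite{AAK} use $\exp(O(\sqrt d\log d))$ vertices, and we recall a recent lower bound of $\exp(\Omega(\sqrt d))$ \cite{FHMNV}. Frick, Hosseini and Vasileuski \cite{FHV} study the $\mathbb Z_2$-index of the sign complex of a matrix. Zhang \cite{Zh} gives logarithmic-product bounds for list replicability and relates it to that index. We claim no novelty for the square-root relation between dimension and alphabet size under a single involution. Proposition~\ref{prop:key} treats $r$ involutions, with an average correlation of only $r^{-1/2}$ for each. This is what produces the optimal factor $1/\epsilon$.

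\subsection{Techniques}

Bounding the homotopy dimension of a set through the signature of a Hessian goes back to Andreotti and Frankel \cite{AF}. The function $F$ is the usual mean-field free energy with two barrier terms added. The double use of the Kashin property in Appendix~\ref{app:lower} is the tensor product argument of \cite{IS}. In Appendix~\ref{app:upper}, Step 2 is a convex version of the bounded regularity lemma of \cite{TTV}, and Step 3 uses Kashin representations \cite{LV}. Letting two parties meet on random subsets of square-root size is a standard device in simultaneous message protocols \cite{BK}.

\end{document}
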